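# The Value of Data in Sparse Two-Stage Programs: Size-Free Minimax Rates and Wasserstein Radii

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sample bounds for two-stage programs with binary first-stage decisions usually grow with the number of decisions. We study what $N$ observations can guarantee when the program is sparse but arbitrarily large. For linear recourse with bounded variables and coefficients, penalized violations and a sparsity graph of bounded degree, the uniform sampling error per unit of problem size is $O(1/\log N)$, under every distribution. If the graph also has the separators of a $d$-dimensional grid, the error is $O(N^{-1/d})$ for $d>2$ and $O(N^{-1/2}\log N)$ for $d=2$. For capacitated facility location with bounded demands and a bounded cost ratio, Wasserstein radii of these orders, times the diameter of the support, make the robust optimal value a valid upper bound on the out-of-sample cost. Facility location networks of degree four show that neither these radii nor the regret of any data-driven method can be improved in the worst case, except by a constant factor in the first rate, a factor $N^{o(1)}$ in the second and a logarithm in the third. Without a degree bound, or with binary recourse and no separator assumption, no size-free rate exists.

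*Key words:* stochastic optimization; Wasserstein metric; value of data; facility location; graph separators

# 1 Introduction

A planner who chooses $x\in X\subseteq\mathbb R^n$ before a random vector $\xi\in\Omega\subseteq\mathbb R^m$ is revealed would like to solve

$$\text{(SP)}\qquad \min_{x\in X}\ F(x):=c^\top x+\mathbb E_{\mathbb P}[\mathcal Q(x,\xi)],$$

where $\mathcal Q$ is the second-stage cost. Suppose that $\mathbb P$ is known only through $N$ independent observations, with empirical distribution $\mathbb P_N$. Zhao and Guan [23] proposed solving

$$\text{(DD-SP)}\qquad \min_{x\in X}\ R_\theta(x):=c^\top x+\sup_{d_{\mathrm W}(\hat{\mathbb P},\mathbb P_N)\le\theta}\mathbb E_{\hat{\mathbb P}}[\mathcal Q(x,\xi)],$$

where $d_{\mathrm W}$ is the 1-Wasserstein metric on $\Omega$. The attraction of this model is that its solution $\hat x$ should come with the *certificate*

$$F(\hat x)\le R_\theta(\hat x).\tag{1}$$

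For confidence level $\beta$ and a support of diameter $B$, the radius prescribed in [23] is

$$\theta=B\sqrt{\frac2N\log\frac1{1-\beta}}.\tag{2}$$

Its decay in $N$ is interpreted there as the value of data. The formula is *size-free*: the problem enters only through $B$. If it were valid, the same number of observations would give the same relative accuracy on a network of any size.

Formula (2) is derived from the claim that the ball contains $\mathbb P$ with probability $\beta$. This claim fails for $m\ge3$, since the uniform distribution on a cube is at distance of order $N^{-1/m}$ from $\mathbb P_N$ [7]. Mohajerin Esfahani and Kuhn [17] accordingly use radii of order $N^{-1/m}$. However, (1) can hold even when the ball misses $\mathbb P$. Gao [11] obtains radii of order $\sqrt{n/N}$, up to logarithms and a residual term. Le and Malick [14] obtain exact certificates with constants that involve the metric entropy of the losses.

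These guarantees still grow with $n$. So do the classical bounds for sample average approximation [12, 21], and the bound of Epstein and Ma [8] for inventory placement. Cheng et al. [6] compare integer and continuous problems over general classes of objectives. When $X$ is convex, stochastic approximation can avoid the dependence on $n$ [19], although empirical minimization need not [9]. That approach does not apply to the binary decisions of facility location and unit commitment, the two applications in [23].

In this paper we ask whether a size-free law such as (2) exists for these problems, and what its rate is. The answer depends on the geometry of the network. Table 1 summarizes it for capacitated facility location with demands in $[0,1]^m$, a bounded cost ratio and a fixed confidence level. Each entry bounds both the smallest valid radius and the smallest regret that any method can guarantee.

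| Networks | Upper bound | Lower bound |
|---|---|---|
| Bounded degree, dimension $d<2$ (e.g., forests) | $N^{-1/2}$ | $N^{-1/2}$ |
| Bounded degree, dimension $2$ (e.g., planar) | $N^{-1/2}\log N$ | $N^{-1/2}$ |
| Bounded degree, dimension $d>2$ | $N^{-1/d}$ | $N^{-1/d-o(1)}$ |
| Bounded degree | $1/\log N$ | $1/\log N$ |
| Unrestricted | $1$ | $1$ |

Table 1: Worst-case radius and regret divided by $B$, up to constants. Dimension is defined by separators in Section 2.2.

Our contributions are the following.

1. We prove size-free uniform error bounds for all two-stage linear programs with bounded data and variables, penalized violations and bounded degree (Theorem 1). The first-stage feasible set and the distribution are arbitrary.

2. We convert these bounds into exact certificates for facility location (Theorem 2). On planar networks of bounded degree and bounded cost ratio, (2) is valid after multiplication by $O(\log N)$.

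3. We prove the lower bounds in Table 1 for every data-driven method (Theorem 3). On networks of bounded degree, regret $\varepsilon B$ therefore takes $\exp(\Theta(1/\varepsilon))$ observations, and (DD-SP) is minimax optimal up to a constant. A polylogarithmic lower bound holds already on networks of size $N^{1+\eta}$, for any $\eta>0$.

4. We show that the $1/\log N$ rate needs continuous recourse. With binary recourse, bounded degree gives no size-free rate (Theorem 4).

Several ideas come from other fields. Our separator bound is modeled on the dyadic argument of [7]. Our bounded-degree bound treats a first-order method [18] as a local algorithm, in the spirit of [13]. The connection between locally decodable codes and slow uniform convergence is due to Briët, Dvir and Gopi [4]. Our lower bounds also use Hadamard and Reed–Muller codes [22], permutation networks [3], the reduction of connectivity to matching [5], induced matchings [10] and the Hadamard verifier of [1]. To our knowledge, the size-free rates and the matching lower bounds are new.

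Section 2 sets up the model. Section 3 proves the upper bounds and derives the radius. Section 4 constructs the worst-case instances, and Section 5 concludes.

# 2 Sparse Two-Stage Framework

Throughout, $N\ge3$ and $X\subseteq[0,1]^n$ is nonempty and compact. The coordinates of $\xi$ may be arbitrarily dependent. We write $F_N$ for $F$ with $\mathbb P_N$ in place of $\mathbb P$, and

$$\mathcal E_N:=\sup_{x\in X}|F_N(x)-F(x)|.$$

The *regret* of $x$ is $F(x)-\min_XF$. A minimizer of $F_N$ has regret at most $2\mathcal E_N$.

## 2.1 Sparse Recourse

We consider second-stage costs of the form

$$\mathcal Q(x,\xi)=\min_{0\le y\le1}\Big\{a(\xi)^\top y+\big\|\big(b(\xi)-A(\xi)x-W(\xi)y\big)_+\big\|_1\Big\},\tag{3}$$

where all entries of $a,b,A,W$ are measurable functions of $\xi$ with values in $[-1,1]$. After scaling, this covers linear recourse with bounded variables and data in which violated constraints are penalized.

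The *interaction graph* $\Gamma$ has a vertex for each row and for each coordinate of $x$ and $y$. A row is adjacent to a variable if the corresponding coefficient is not identically zero. We let $M$ be the number of vertices and $D\ge2$ a bound on the degrees. The constraints defining $X$ play no part in $\Gamma$.

For example, consider unit commitment in bus-angle form, with a fixed horizon, bounded angles and penalized violations. It has bounded $D$ whenever each bus has boundedly many lines and generators.

## 2.2 Dimension of a Network

Let $1\le d<\infty$ and $\kappa\ge1$. We say that $\Gamma$ has *dimension $d$ with constant $\kappa$* if the following holds for every induced subgraph: if it has $r$ vertices, then deleting at most $\kappa r^{1-1/d}$ of them leaves components with at most $r/2$ vertices each.

Forests have dimension 1 and planar graphs have dimension 2 [15]. Graphs in $\mathbb R^d$ with bounded vertex density and bounded edge length have dimension $d$ [16]. We write $d=\infty$ when no such condition is imposed, and define

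$$\rho_d(N):=\begin{cases}N^{-1/2},&1\le d<2,\\ N^{-1/2}\log N,&d=2,\\ N^{-1/d},&2<d<\infty,\\ 1/\log N,&d=\infty.\end{cases}$$

## 2.3 Facility Location

There are $n$ facilities and $m$ demand sites, joined by the links of a bipartite network. Each facility has at least one link. The opening decisions form a set $X\subseteq\{0,1\}^n$. Demand lies in $\Omega=[0,1]^m$ with the $\ell_1$ distance, so $B=m$. The second-stage cost is

$$\mathcal Q(x,\xi)=\min_{y,s\ge0}\Big\{\sum_{ij}T_{ij}y_{ij}+\sum_jp_js_j:\ \sum_jy_{ij}\le C_ix_i\ \ \forall i,\quad \sum_iy_{ij}+s_j=\xi_j\ \ \forall j\Big\},\tag{4}$$

where $ij$ ranges over links. The shipping costs $T_{ij}$ and shortage penalties $p_j$ lie in $[1,L]$. A link with $T_{ij}\ge p_j$ is never needed and may be dropped.

Suppose the network has maximum degree $\Delta$. We may then assume $C_i\le\Delta$, and (4) equals

$$\min_{0\le y\le1}\ \sum_{ij}T_{ij}y_{ij}+\sum_jp_j\Big(\xi_j-\sum_iy_{ij}\Big)_++L\sum_i\Big(\sum_jy_{ij}-C_ix_i\Big)_+ .$$

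Indeed, withdrawing flow from an overloaded facility or an oversupplied site never increases this objective. Hence $\mathcal Q/(L\Delta)$ has the form (3), with $D=\Delta+1$ and $M\le(3\Delta+1)m$.

By the dimension of the network we mean that of $\Gamma$. This graph is obtained by subdividing each link and attaching a leaf to each facility, so it is planar or a forest whenever the network is.

For $\xi\le\xi'$ we have

$$\|\xi'-\xi\|_1\le\mathcal Q(x,\xi')-\mathcal Q(x,\xi)\le L\|\xi'-\xi\|_1.\tag{5}$$

For the left inequality, scale down the shipments and the shortage at each site. For the right one, leave the additional demand unmet. It follows that $\mathcal Q(x,\cdot)$ is $L$-Lipschitz, and therefore

$$R_\theta(x)\le F_N(x)+L\theta.\tag{6}$$

# 3 Convergence Analysis

We express $\mathcal Q$, exactly or approximately, as a sum of terms that each depend on few first-stage decisions. Let $\Lambda\subset[0,1]$ be a set of $\lambda\ge2$ points.

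**Lemma 1.** *If $|f(x,\xi)|\le\alpha$ and $f$ depends on at most $r\ge1$ coordinates of $x$, then*

$$\mathbb E\max_{x\in\Lambda^n}\big|\mathbb E_{\mathbb P_N}f(x,\xi)-\mathbb E_{\mathbb P}f(x,\xi)\big|\le2\alpha\min\Big\{1,\sqrt{r\log(2\lambda)/N}\Big\}.$$

*Proof.* The maximum involves at most $\lambda^r$ distinct functions. Hoeffding's maximal inequality bounds its expectation by $\alpha\sqrt{2\log(2\lambda^r)/N}$. The bound $2\alpha$ is trivial. □

## 3.1 Networks of Finite Dimension

**Proposition 1.** *If $\Gamma$ has dimension $d<\infty$ with constant $\kappa$, then*

$$\mathbb E\max_{x\in\Lambda^n}|F_N(x)-F(x)|\le C(D,d,\kappa)\,M\sqrt{\log(2\lambda)}\;\rho_d(N).$$

*This remains true if some or all coordinates of $y$ are binary.*

*Proof.* For a set $U$ of vertices, let $\mathcal Q_U$ be the value of (3) after dropping the rows outside $U$ and fixing the variables outside $U$ at zero. Then $\mathcal Q_U$ depends only on the coordinates of $x$ in $U$, and it is additive over the components of the subgraph induced by $U$.

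Removing one vertex from $U$ changes $\mathcal Q_U$ by at most $D+1$. This is because a row contributes between $0$ and $D+1$ to the objective, and setting a variable to zero changes the objective by at most $D+1$.

Build a tree of sets whose root is the whole vertex set. The children of $U$ are the components left by a separator of $U$ as in Section 2.2. Put

$$f_U:=\mathcal Q_U-\sum_{U'\text{ child of }U}\mathcal Q_{U'}.$$

Then $\mathcal Q=\sum_Uf_U$ and $|f_U|\le(D+1)\kappa|U|^{1-1/d}$. Moreover, $f_U$ depends on at most $|U|$ coordinates of $x$.

A child has at most half the size of its parent. Hence the sets with $2^j\le|U|<2^{j+1}$ are disjoint, and there are at most $M2^{-j}$ of them. Applying Lemma 1 to each $f_U$ bounds the expectation by

$$C(D,\kappa)\,M\sqrt{\log(2\lambda)}\sum_{j\ge0}2^{-j/d}\min\{1,2^{j/2}N^{-1/2}\}.$$

The terms with $2^j>N$ sum to $O(N^{-1/d})$. The remaining terms form a geometric progression with ratio $2^{1/2-1/d}$, and they sum to $O(\rho_d(N))$. □

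## 3.2 Networks of Bounded Degree

An expander has no small separators. We can nevertheless localize $\mathcal Q$, using the convexity of the second stage.

**Proposition 2.** *For every integer $\tau\ge1$ there are at most $M$ functions $f_v(x,\xi)$ such that*

$$\Big|\mathcal Q-\sum_vf_v\Big|\le\frac{DM}{2\tau}.$$

*Each $f_v$ satisfies $|f_v|\le D+1$ and depends on a fixed set of at most $D^{2\tau+1}$ coordinates of $x$.*

*Proof.* Fix $(x,\xi)$. Then $\mathcal Q=\min_y\max_u\Phi(y,u)$, where

$$\Phi(y,u)=a^\top y+u^\top(b-Ax-Wy)$$

and $z=(y,u)$ ranges over a unit cube of dimension at most $M$. The map $G(z)=(a-W^\top u,\ Wy+Ax-b)$ is $D$-Lipschitz, because the absolute row and column sums of $W$ are at most $D$.

Let $\Pi$ be the projection onto the cube. Starting from $z_0=0$, run the extragradient iteration

$$w_t=\Pi\big(z_t-G(z_t)/D\big),\qquad z_{t+1}=\Pi\big(z_t-G(w_t)/D\big),\qquad t=0,\dots,\tau-1.$$

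As in [18], the two projection inequalities give, for every $z$ in the cube,

$$\begin{aligned}\tfrac1D\langle G(w_t),w_t-z\rangle\le{}&\tfrac12\|z_t-z\|^2-\tfrac12\|z_{t+1}-z\|^2\\&+\tfrac1D\langle G(w_t)-G(z_t),w_t-z_{t+1}\rangle-\tfrac12\|z_t-w_t\|^2-\tfrac12\|w_t-z_{t+1}\|^2.\end{aligned}$$

The second line is nonpositive by the Lipschitz bound. For $w=(y',u')$ we have $\langle G(w),w-z\rangle=\Phi(y',u)-\Phi(y,u')$. Summing over $t$, the average $(\bar y,\bar u)$ of the points $w_t$ therefore satisfies

$$\max_u\Phi(\bar y,u)-\min_y\Phi(y,\bar u)\le DM/(2\tau).$$

Both $\mathcal Q$ and $\Phi(\bar y,\bar u)$ lie between these two values.

Write $\Phi(\bar y,\bar u)=\sum_vf_v$. Here $f_v=a_v\bar y_v$ for a second-stage variable $v$, and $f_v=\bar u_v(b-Ax-W\bar y)_v$ for a row $v$. Each term is at most $D+1$ in absolute value.

The projection acts coordinatewise, and each coordinate of $G$ reads only neighboring vertices of $\Gamma$. By induction, coordinate $v$ of $w_t$ depends on $x$ only within distance $2t+1$ of $v$. Thus $f_v$ depends on $x$ only within distance $2\tau$, and this ball has at most $D^{2\tau+1}$ vertices. □

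Together, the two propositions give our general upper bound.

**Theorem 1.** *Let $\mathcal Q$ have the form (3), let $\Gamma$ have dimension $d\in[1,\infty]$, and let $X\subseteq\{0,1\}^n$. For every $\mathbb P$,*

$$\mathbb E\,\mathcal E_N\le C\,M\rho_d(N),$$

*where $C$ depends only on $D$ and, when $d<\infty$, on $d$ and $\kappa$. For $d<\infty$, the recourse may be mixed binary. For general $X\subseteq[0,1]^n$, the bound holds with an extra factor $\sqrt{\log N}$ if $d<\infty$, and without one if $d=\infty$.*

*Proof.* For binary $X$, take $\Lambda=\{0,1\}$. For general $X$, round $x$ to $\Lambda=\{0,1/N,\dots,1\}$, which changes $\mathcal Q$ by at most $DM/N$. Proposition 1 now settles the case $d<\infty$.

For $d=\infty$, take $\tau=\lfloor\log N/(4\log D)\rfloor$. If $\tau=0$, the claim follows from $|\mathcal Q|\le(D+1)M$. Otherwise $D^{2\tau}\le\sqrt N$, and Proposition 2 and Lemma 1 give

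$$\mathbb E\max_{x\in\Lambda^n}|F_N(x)-F(x)|\le\frac{DM}{\tau}+2(D+1)M\sqrt{D\log(2\lambda)}\;N^{-1/4}.$$

The right side is at most $CM/\log N$. □

## 3.3 Choice of the Radius

**Theorem 2.** *Consider facility location (4) on a network of maximum degree $\Delta$ and dimension $d\in[1,\infty]$. There is a constant $C$, depending only on $\Delta$, $d$ and $\kappa$, with the following property. If*

$$\theta\ge LB\left(C\rho_d(N)+\sqrt{\frac1{2N}\log\frac1{1-\beta}}\right),\tag{7}$$

*then under every $\mathbb P$, with probability at least $\beta$,*

$$F(x)\le R_\theta(x)\le F(x)+(L+1)\theta\qquad\text{for all }x\in X.$$

*On this event, every solution of (DD-SP) satisfies (1) and has regret at most $(L+1)\theta$.*

*Proof.* By Theorem 1 and Section 2.3, $\mathbb E\,\mathcal E_N\le CLB\rho_d(N)$. Since $0\le\mathcal Q\le LB$, McDiarmid's inequality gives $\mathcal E_N\le\theta$ with probability at least $\beta$. On this event, the upper inequality follows from (6).

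For the lower inequality, let $s=\mathbb E_{\mathbb P_N}\|\mathbf 1-\xi\|_1$. If $s\le\theta$, the ball contains the point mass at $\mathbf 1$, and $R_\theta(x)\ge F(x)$ by monotonicity. If $s>\theta$, move each observation $\xi$ to $\xi+(\theta/s)(\mathbf 1-\xi)$. This has transport cost $\theta$, so (5) gives

$$R_\theta(x)\ge F_N(x)+\theta\ge F(x).$$

Finally, if $x^*$ solves (SP), then $F(\hat x)\le R_\theta(\hat x)\le R_\theta(x^*)\le F(x^*)+(L+1)\theta$. □

# 4 Worst-Case Instances

We now bound the regret of an arbitrary *rule*, meaning a possibly randomized map from the data to $X$. The rule knows everything about the instance except $\mathbb P$.

In Sections 4.1–4.4, all facility location instances have $X=\{0,1\}^n$, unit capacities, shipping cost 1 and penalty 2. All demands are binary, and we call a site with demand 1 *active*. Then $\mathcal Q(x,\xi)$ equals $\|\xi\|_1$ plus the *shortage*, which is the number of active sites missed by a maximum matching to open facilities.

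We repeatedly use the *leaf rule*: a vertex of degree one is matched to its neighbor in some maximum matching.

## 4.1 Hard Instances

Suppose that

$$c^\top x+\mathcal Q(x,\xi)=\phi(\xi)+Z(x,\xi),$$

and that the *excess* $Z$ is nonnegative on the supports of distributions $\mu_0$ and $\mu_{i,b}$, for $1\le i\le K$ and $b\in\{0,1\}$. Write $Z_0(x)$ and $Z_{i,b}(x)$ for the corresponding means of $Z$. The instance is *$(K,\gamma)$-hard* if the following two conditions hold.

- **(H1)** For every $\sigma\in\{0,1\}^K$, some $x^\sigma\in X$ has $Z_0(x^\sigma)=0$ and $Z_{i,\sigma_i}(x^\sigma)=0$ for all $i$.
- **(H2)** For every $x\in X$, either $Z_0(x)\ge\gamma$, or $\max_bZ_{i,b}(x)\ge\gamma$ for all $i$.

**Lemma 2.** *Let an instance be $(K,\gamma)$-hard with $K\ge2N$. For every rule there is a distribution $\mathbb P$ under which its regret is at least $\gamma/16$ with probability at least $1-e^{-N/8}$.*

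*Suppose further that the instance is one of the facility location instances above, with $\phi(\xi)=\|\xi\|_1+\mathrm{const}$. If the rule solves (DD-SP) with $\theta<\gamma/64$, then under this $\mathbb P$ the certificate (1) fails with probability at least $1-e^{-N/8}-e^{-N\gamma^2/(512m^2)}$.*

*Proof.* Define

$$\mathbb P^\sigma=\frac12\mu_0+\frac1{2K}\sum_{i=1}^K\mu_{i,\sigma_i}.$$

By (H1), the regret of $x$ under $\mathbb P^\sigma$ equals $\frac12Z_0(x)+\frac1{2K}\sum_iZ_{i,\sigma_i}(x)$.

Draw $\sigma$ uniformly. Condition on the data, on the mixture component of each observation, and on the output $\hat x$. If $Z_0(\hat x)\ge\gamma$, the regret is at least $\gamma/2$.

Otherwise, (H2) gives a bit $b_i$ with $Z_{i,b_i}(\hat x)\ge\gamma$ for each $i$. At least $K-N\ge K/2\ge N$ indices have not been sampled, and their bits $\sigma_i$ are still independent and uniform. By Hoeffding's inequality, at least a quarter of them equal $b_i$, except with probability $e^{-N/8}$. The regret is then at least $\frac1{2K}\cdot\frac K8\cdot\gamma=\gamma/16$. By averaging, some fixed $\sigma$ achieves this probability bound.

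For the second claim, (6) gives

$$R_\theta(\hat x)\le R_\theta(x^\sigma)\le\mathbb E_{\mathbb P_N}\phi+2\theta.$$

On the event above, $F(\hat x)\ge\mathbb E_{\mathbb P}\phi+\gamma/16$. By Hoeffding's inequality, $\mathbb E_{\mathbb P_N}\phi\le\mathbb E_{\mathbb P}\phi+\gamma/32$ except with probability $e^{-N\gamma^2/(512m^2)}$. Since $2\theta<\gamma/32$, the claim follows. □

## 4.2 From Codes to Networks

In the next construction, a good opening decision must store an encoding of $\sigma$. Each demand vector routes parts of the encoding to small subnetworks that test one bit of $\sigma$.

A *routed code* consists of the following objects.

- A graph $H$ of maximum degree 4, with disjoint sets of *inputs* $I$ and *outputs*. Inputs have degree at most 3 and outputs have degree at most 2.
- A partition of the outputs into $g$ ordered *groups* of size $q$.
- An encoding $\sigma\mapsto z^\sigma\in\mathbb F_2^I$ of the messages $\sigma\in\mathbb F_2^K$.
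- For each $i\le K$, a family of $gq$ vertex-disjoint paths, each starting at an input and ending at an output.

We require that, for every $i$, every $\sigma$ and every group, the bits of $z^\sigma$ at the starts of the $q$ paths ending in that group sum to $\sigma_i$.

**Proposition 3.** *A routed code yields a $(K,g/8)$-hard facility location instance of maximum degree 4, with $\phi(\xi)=\|\xi\|_1+|I|$, $m\le20|V(H)|$ and $n\le8|V(H)|$.*

*Proof.* *The network.* Let $a,v,w$ range over $\mathbb F_2$. Each vertex $p$ of $H$ gives four *relay* facilities $(p,a,v)$ with opening cost 0. Each input $r$ also gives four *terminal* facilities $[r,a,v]$ with opening cost $1/2$. There are three kinds of sites.

- *Wire sites.* For each edge $pp'$ of $H$ and each $(a,v)$, one site is linked to $(p,a,v)$ and $(p',a,v)$. For each input $r$ and each $(a,v)$, one site is linked to $[r,a,v]$ and $(r,a,v)$.
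- *Check sites.* For each input $r$ and each $(a,w)$, one site of *type* $w$ is linked to $[r,a,0]$ and $[r,a+w,1]$.
- *Parity sites.* Each group $(o_1,\dots,o_q)$ has sites $(t,a)$ for $0\le t\le q$. The relay $(o_t,a,v)$ is linked to $(t-1,a)$ and $(t,a+v)$.

All degrees are at most 4. We have $n\le8|V(H)|$ and $m\le4|E(H)|+8|I|+g(2q+2)\le20|V(H)|$.

*The demands.* Draw $w$ uniformly. Under $\mu_0$, exactly the check sites of type $w$ are active.

Under $\mu_{i,b}$, call an input *read* if a path of the $i$th family starts there. The active sites are:

- the wire sites along all four copies of these paths, including those that join read inputs to their terminals;
- the check sites of type $w$ at all unread inputs;
- in every group, all parity sites except $(0,0)$ and $(q,b+1)$.

*The excess.* Opening a relay never increases the cost, so we may assume that all relays are open. Each terminal belongs to exactly one active check site or one active wire. The excess is therefore a sum of one term for each active check site and, under $\mu_{i,b}$, one term for each group.

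A check site whose terminals have states $x',x''$ contributes

$$\tfrac12(x'+x'')+(1-x'-x'')_+-\tfrac12=\tfrac12|x'+x''-1|.$$

Call an input $r$ *valid with bit $z_r$* if its open terminals are exactly $[r,0,z_r]$ and $[r,1,z_r]$. The four check sites at $r$ form a cycle through its terminals. They all contribute zero if and only if $r$ is valid. Thus, if $u$ inputs are invalid,

$$Z_0(x)\ge u/4.\tag{8}$$

Next consider an active wire, and apply the leaf rule repeatedly from its terminal. If the terminal is open, each wire site takes the facility before it, and the output relay remains free. If the terminal is closed, each wire site takes the facility after it, and the output relay is used. In both cases every wire site is served.

Consequently, a group whose $4q$ terminals include $j$ open ones has $j$ free output relays. It contributes $j/2+s-q$, where $s$ is the shortage at its $2q$ active parity sites. Since $s\ge(2q-j)_+$, this contribution is nonnegative.

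Suppose that all inputs read by the group are valid, with bits $z_1,\dots,z_q$. Then $j=2q$. Regard each free relay as an edge between its two parity sites. These edges form two disjoint paths, from $(0,a)$ to $(q,a+\sum_tz_t)$ for $a=0,1$. Each path has $q$ edges and $q+1$ sites.

If $\sum_tz_t=b$, each path contains exactly one inactive site, and $s=0$. Otherwise, one path contains both inactive sites and the other contains none, and $s=1$.

*Hardness.* Making every input $r$ valid with bit $z_r^\sigma$ proves (H1). For (H2), if $u\ge g/2$, then (8) gives $Z_0\ge g/8$. Otherwise, for each $i$, at least $g/2$ groups read only valid inputs. Each such group contributes 1 for exactly one value of $b$. Hence $Z_{i,0}+Z_{i,1}\ge g/2$. □

## 4.3 Two Routed Codes

Let $\pi_1,\dots,\pi_T$ be involutions of a finite set $U$. Their *layered graph* has vertex set $U\times\{0,\dots,T\}$, with $(u,t-1)$ joined to $(u,t)$ and $(\pi_t(u),t)$.

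The first code selects among $2^k$ tests using only $k$ layers. This is the source of the rate $1/\log N$.

**Proposition 4.** *For every $k\ge1$ there is a routed code with $K=2^k$ and $g/|V(H)|=1/(2k+2)$.*

*Proof.* Index the message by $\mathbb F_2^k$. Let $U$ consist of the pairs $(p,f)$, where $p\in\mathbb F_2^k$ and $f$ is any function from $\mathbb F_2^k$ to $\mathbb F_2$. For $t=1,\dots,k$, let $\pi_t$ flip the $t$th bit of $p$, and let $H$ be the layered graph.

The inputs form layer 0, and the encoding is

$$z^\sigma(p,f)=\sum_{j\in\mathbb F_2^k}\sigma_jf(p+j).$$

The outputs form layer $k$. They are grouped into the pairs $\{(p,f),(p,f+\delta_p)\}$, where $\delta_p$ is the indicator function of $p$. Thus $g=|U|/2$ and $|V(H)|=(k+1)|U|$.

For index $i$, let all paths follow $\pi_t$ at the steps with $i_t=1$ and go straight at the other steps. These paths are disjoint, and they carry $(p,f)$ to $(p+i,f)$. Each group therefore receives two inputs of the form $(p,f)$ and $(p,f+\delta_{p+i})$. Their bits sum to $\sum_j\sigma_j\delta_{p+i}(p+j)=\sigma_i$. □

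This network has size exponential in $K$. The second code is much shorter, and its dimension can be controlled.

We use the following theorem of Beneš [3]. Every permutation of $\{0,1\}^\nu$ is a product of $2\nu-1$ steps, each of which exchanges some of the pairs that differ in one prescribed bit. The prescribed bits are $1,2,\dots,\nu,\dots,2,1$.

**Proposition 5.** *Let $s\ge2$ and $k,\ell\ge1$ be integers, and put $\nu=sk$. There is a routed code with*

$$K=\ell\,\lceil2^s/(2k)\rceil^k,\qquad|V(H)|=(2\nu\ell+1)2^\nu,\qquad g\ge2^{\nu-s}.$$

*If $d>1$ and $\ell^{d-1}\ge\nu2^\nu$, the resulting network has dimension $d$ with an absolute constant $\kappa$.*

*Proof.* *The graph.* Let $\mathbb F$ be the field of order $2^s$, and identify $U=\mathbb F^k$ with $\{0,1\}^\nu$. Take $T=2\nu\ell$. At the steps $t=\ell,2\ell,\dots,(2\nu-1)\ell$, let $\pi_t$ flip the bits in Beneš's order. At all other steps, let $\pi_t$ be the identity.

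The inputs are the layers $0,\dots,\ell-1$. Put $q=2^s-1$ and $g=(2^\nu-1)/q$, and choose any $g$ disjoint groups of size $q$ in layer $T$ as outputs.

*The code.* Fix $S\subseteq\mathbb F$ of size $h=\lceil2^s/(2k)\rceil$, and index the message by $\{0,\dots,\ell-1\}\times S^k$. For each layer $j<\ell$, let $f_j$ be the polynomial on $\mathbb F^k$ that has degree less than $h$ in each variable and satisfies $f_j(\alpha)=\sigma_{j,\alpha}$ on $S^k$. Choose an $\mathbb F_2$-linear map $\psi:\mathbb F\to\mathbb F_2$ with $\psi(1)=1$, and set $z^\sigma(u,j)=\psi(f_j(u))$.

The total degree of $f_j$ is at most $k(h-1)\le2^s-2$. A univariate polynomial of degree at most $2^s-2$ sums to zero over $\mathbb F$. Hence, for $\alpha\in S^k$ and $v\ne0$,

$$\sum_{t\in\mathbb F\setminus\{0\}}z^\sigma(\alpha+tv,j)=\psi(f_j(\alpha))=\sigma_{j,\alpha}.$$

The $g$ lines through $\alpha$, with $\alpha$ removed, partition $U\setminus\{\alpha\}$ into sets of size $q$. For index $(j,\alpha)$, send these inputs straight from layer $j$ to layer $\ell-1$. Then use Beneš's theorem to route each line to its own group.

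*The dimension.* Form $H^+$ from $H$ by joining consecutive outputs within each group. Assign each facility to its vertex of $H$, each check site to its input, each wire site to the vertex of one of its facilities, and the parity site $(t,a)$ to $o_{\max\{t,1\}}$. Assign each variable $x_i$ along with its facility, and each $y_{ij}$ along with its site.

This maps adjacent vertices of $\Gamma$ to equal or adjacent vertices of $H^+$. Each vertex of $H^+$ receives at most $\omega$ vertices, for an absolute constant $\omega$. In particular, $M\le3\omega\nu\ell2^\nu\le3\omega\ell^d$.

Take any $r$ vertices of $\Gamma$. Some residue class of layers modulo $\ell$ carries at most $r/\ell$ of them; delete these. Each remaining run of consecutive layers contains at most one nontrivial step, and a run that contains layer $T$ has none. After each four-cycle at a nontrivial step is contracted to a node, the remainder of $H^+$ is therefore a forest.

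Weight each node by the number of chosen vertices that it carries, and delete a weighted centroid of the heaviest tree. This removes at most $4\omega$ further vertices and leaves components of size at most $r/2$. Since $r\le3\omega\ell^d$, the separator has size at most

$$r/\ell+4\omega\le7\omega\,r^{1-1/d}.\qquad\square$$

## 4.4 Unrestricted Networks and the Minimax Rates

When large degrees are allowed, induced matchings can replace the routing layers.

**Proposition 6.** *For every $K\ge1$ there is a $(K,m/48)$-hard facility location instance with $\phi(\xi)=\|\xi\|_1+\mathrm{const}$.*

*Proof.* For $u\in\mathbb F_2^K$ and $v\in\mathbb F_2$, create facilities $f(u,v)$ and $f'(u,v)$ with opening cost $1/2$. Each pair $\{f(u,0),f(u,1)\}$ and each pair $\{f'(u,0),f'(u,1)\}$ has a check site linked to its two members. For $b\in\mathbb F_2$, a site $(u,v,b)$ is linked to $f(u,v)$, and to $f'(u+e_j,v+b+1)$ for every $j$ with $u_j=0$. Thus $m=6\cdot2^K$.

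Under $\mu_0$, exactly the check sites are active. Under $\mu_{i,b}$, the active sites are the sites $(u,v,b)$ with $u_i=0$, the checks of $f$-pairs with $u_i=1$, and the checks of $f'$-pairs with $u_i=0$. In all cases $2^{K+1}$ sites are active. Hence, with $\phi(\xi)=\|\xi\|_1+2^K$,

$$Z\ge\tfrac12\|x\|_1+(2^{K+1}-\|x\|_1)_+-2^K\ge0.$$

Call a pair *valid* if exactly one of its members is open. If $w$ pairs are invalid, then $Z_0=w/2$.

Suppose all pairs are valid, with $f(u,z_u)$ and $f'(u,z'_u)$ open. By the leaf rule, under $\mu_{i,b}$ we may let the active checks use their open facilities. An active site $(u,v,b)$ can then use only $f(u,v)$ and $f'(u+e_i,v+b+1)$, and no other active site competes for these. Therefore

$$Z_{i,b}=\#\{u:\ u_i=0,\ z_u+z'_{u+e_i}\ne b\}.$$

Taking $z_u=z'_u=\sigma^\top u$ proves (H1). The formula also gives $Z_{i,0}+Z_{i,1}=2^{K-1}$.

Changing the state of one facility changes $Z$ by at most $1/2$. So for general $x$ we have $\max_bZ_{i,b}\ge2^{K-2}-w/2$. Distinguishing the cases $w\ge2^{K-2}$ and $w<2^{K-2}$ proves (H2) with $\gamma=2^{K-3}=m/48$. □

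We can now state the main lower bound.

**Theorem 3.** *In each case below, and for all sufficiently large $N$, there is a facility location instance with $X=\{0,1\}^n$ and $L=2$ that has two properties.*

*(i) For every rule there is a distribution under which its regret is at least $\varepsilon_NB$ with probability $1-o(1)$.*

*(ii) For every rule that solves (DD-SP) with $\theta<\varepsilon_NB/4$, there is a distribution under which (1) fails with probability $1-o(1)$.*

*The cases are as follows, where $c_0>0$ is an absolute constant.*

*(a) Maximum degree 4, and $\varepsilon_N=c_0/\log N$.*

*(b) Maximum degree 4, any fixed real dimension $d>2$ with an absolute constant $\kappa$, and $\varepsilon_N=N^{-1/d-o(1)}$.*

*(c) Maximum degree 4, $m+n\le N^{1+\eta}$ for any fixed $\eta>0$, and $\varepsilon_N=(\log N)^{-C(\eta)}$.*

*(d) Unrestricted degree, and $\varepsilon_N=c_0$.*

*Proof.* By Lemma 2, it suffices to find a $(K,\gamma)$-hard instance with $K\ge2N$ and $\gamma/(16m)\ge\varepsilon_N$, and to note that $N\varepsilon_N^2\to\infty$ in every case. For a routed code, Proposition 3 gives $\gamma/m\ge g/(160|V(H)|)$.

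(a) Apply Proposition 4 with $k=\lceil\log_2(2N)\rceil$.

(b) Apply Proposition 5 with $s=k$, $\nu=k^2$ and $\ell=\lceil(\nu2^\nu)^{1/(d-1)}\rceil$. As $k\to\infty$, we have $2^\nu=\ell^{d-1+o(1)}$, while $2^s$, $\nu$ and $(2k)^k$ are all $\ell^{o(1)}$. Hence $K=\ell^{d+o(1)}$ and

$$g/|V(H)|\ge1/(3\nu\ell2^s)=\ell^{-1-o(1)}.$$

Choose the least $k\ge2$ with $K\ge2N$. The ratio of consecutive values of $\log\ell$ tends to 1, so $\ell=N^{1/d+o(1)}$.

(c) Fix $\alpha>1+1/\eta$, and apply Proposition 5 with $\ell=1$. Let $2^s$ be the least power of two that is at least $(\log N)^\alpha$. Let $k$ be the least integer with $2^{sk(1-1/\alpha)}\ge2N$.

For large $N$ we have $2k\le\log N\le2^{s/\alpha}$, and so $K\ge2N$. Also $2^\nu\le2^s(2N)^{\alpha/(\alpha-1)}$ and $\nu=O(\log N)$. It follows that $m+n\le28|V(H)|\le N^{1+\eta}$ for large $N$, and that $g/|V(H)|=\Omega((\log N)^{-\alpha-1})$.

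(d) Apply Proposition 6 with $K=2N$. □

The remaining lower bounds in Table 1 are classical. Take one facility with opening cost $1/2$ and one site with Bernoulli demand. The demand probabilities $1/2\pm N^{-1/2}/4$ have different optimal decisions and cannot be distinguished with vanishing error. This forces regret of order $N^{-1/2}$. At probability $1/2$, inequality (6) and the central limit theorem force a radius of the same order.

Theorem 3 has three further consequences.

First, with Theorem 2, it shows that $\exp(\Theta(1/\varepsilon))$ observations are necessary and sufficient for regret $\varepsilon B$ on networks of any fixed maximum degree $\Delta\ge4$. Here $L\ge2$ and the confidence level are fixed.

Second, part (c) rules out every regret bound of the form $O(Bn^{a}/N^{b})$ with $0\le a<b$, even at degree 4. The classical bound $O(B\sqrt{n/N})$ has $a=b$.

Third, integrality has an exponential price in data. Relax the instances of part (a) to $X=[0,1]^n$. They have $n\le4m$ and subgradients with bounded coordinates, so stochastic approximation [19] attains expected regret $O(B/\sqrt N)$ for the relaxed problem. The relaxation thus needs only $O(\varepsilon^{-2})$ observations.

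## 4.5 Binary Recourse

Proposition 1 allows binary recourse, whereas Proposition 2 uses convexity. The following result shows that this difference is unavoidable.

**Theorem 4.** *There are absolute constants $D$ and $c_1>0$ with the following property. For every $N$ there is a program (3) with binary $x$ and $y$ and with degree at most $D$, such that every rule has regret at least $c_1M$ with probability at least $1-e^{-N/8}$ under some distribution.*

*Proof.* Let $K=2N$, and let $\xi$ specify a pair $(i,b)$. We begin with a system of equations for a first-stage table $x:\mathbb F_2^K\to\mathbb F_2$ and a second-stage table $y:\mathbb F_2^{K\times K}\to\mathbb F_2$. Following [1], take the three families

$$y(Y)+y(Y')=y(Y+Y'),\qquad y(Y)+y(Y+rs^\top)=s_i\,x(r),\qquad y(Y)+y(Y+\mathrm{Id})=b,$$

indexed by all matrices $Y,Y'$ and vectors $r,s$. Replicate the equations so that each family has the same size $J$. If $b=\sigma_i$, all equations are satisfied by $x(r)=\sigma^\top r$ and $y(Y)=\sigma^\top Ye_i$.

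Fix $x$ and $i$. Suppose that, for both values of $b$, some table $y_b$ violates fewer than $J/24$ equations. A table that fails a fraction $\delta$ of the equations in the first family differs from some linear map on at most a fraction $\delta$ of its entries [2]. Let $\lambda_b$ be such a map for $y_b$.

By a union bound, the third family gives $\lambda_b(\mathrm{Id})=b$. Likewise, the second family gives $\lambda_b(rs^\top)=s_ix(r)$ outside a fraction less than $1/8$ of the pairs $(r,s)$. The bilinear form $(\lambda_0+\lambda_1)(rs^\top)$ is therefore nonzero on less than a quarter of the pairs, so it vanishes identically. This contradicts $\lambda_0(\mathrm{Id})\ne\lambda_1(\mathrm{Id})$. Hence, for some $b$, every $y$ violates at least $J/24$ equations.

We reduce the degree as in [20]. Give each variable one copy per occurrence. Join its copies by equality constraints along a bounded-degree graph with edge expansion at least 1. Resetting all copies to their majority value repairs at least as many constraints as it breaks. For first-stage variables, this reset does not depend on $\xi$. The conclusion of the previous paragraph is thus preserved, and there are $O(J)$ constraints in total.

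Each constraint involves at most three binary variables. Its violation indicator is a sum, over forbidden assignments, of terms $(1-\text{number of mismatches})_+$. Dividing these terms by 2 gives a program of the form (3) with bounded degree and $M=O(J)$.

Take $c=0$ and $\phi=0$. Let $\mu_{i,b}$ be the point mass at $(i,b)$, and let $\mu_0$ be an additional scenario in which all coefficients vanish. The program is $(K,J/48)$-hard, and Lemma 2 applies. □

# 5 Summary

We determined how much $N$ observations can guarantee for arbitrarily large facility location networks with bounded demands and a bounded cost ratio. At bounded degree, the size-free Wasserstein radius sought in [23] exists. Its rate is governed by the dimension of the network, however many uncertain demands there are. It is within a logarithm of $B/\sqrt N$ on planar networks, equals $BN^{-1/d+o(1)}$ in dimension $d>2$, and has order $B/\log N$ in general. The same rates describe the minimax regret, which (DD-SP) attains up to the stated factors. The underlying uniform error bounds hold for all sparse programs of the form (3).

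The lower bounds are worst-case statements. They use purpose-built networks and strongly dependent demands, and a particular network or distribution may allow faster rates. We have not closed the logarithmic gap at $d=2$ or the $N^{o(1)}$ gap for $d>2$, and we have not optimized the dependence on the degree.
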